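# Galois Conjugates, Paraunitary Matrices and the Constants That Speed Up Exact Fourier Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ailon studied in-place algorithms made of planar rotations and of multiplications by powers of one number $0<\Delta<1$, by replacing $\Delta$ with an indeterminate. We ask for which values of $\Delta$ such an algorithm can beat the FFT. We assume that the rotations have totally real algebraic entries, which allows all rational multiples of $\pi$ as angles.

If $\Delta$ is transcendental, or has a Galois conjugate on the unit circle, then exact computation of the normalized Walsh–Hadamard transform takes precisely $\frac12 n\log_2 n$ steps, with no assumption on condition number. For every other $\Delta$ it takes $\Theta(n\sqrt{\log n})$ steps. The second statement comes from simulating recent fast linear circuits in place, with constant overhead.

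More generally, consider any inverse-closed set of real gates on at most two coordinates, containing the Hadamard butterfly and the sign change. Either a ring homomorphism makes all the gates unitary and the FFT is optimal for this transform, or a power of $\log n$ can be saved. For finite algebraic gate sets of the first kind, the lower bound persists, with almost the same constant, at a sufficiently small inverse polynomial error.

## 1 Introduction

The Fast Fourier Transform (FFT) [CT65] computes the normalized Fourier transform using $O(n\log n)$ planar rotations. Morgenstern [Mor73] proved a matching lower bound for the unnormalized transform when the constants are bounded. His determinant argument says nothing about an orthogonal matrix.

Ailon [Ail13] used matrix entropy to prove an $\Omega(n\log n)$ bound for the normalized transform when all gates are unitary. He then admitted *constant gates*, which rescale a single coordinate, and obtained $\Omega(n\log n/\kappa)$ for computations of condition number $\kappa$ [Ail16a].

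Our starting point is [Ail16b]. There the constants are powers of a number $\Delta$, and replacing $\Delta$ by an indeterminate $z$ lifts the algorithm to a product of paraunitary matrices. The degrees in the lift define an *algebraic* condition number $\kappa$, for which the bound improves to $\Omega(n\log n/\sqrt\kappa)$. Related problems are studied in [AY16, Ail26].

Some hypothesis is needed for an $n\log n$ bound. OpenAI [Ope26a] found linear circuits that save a power of $\log n$. The unrestricted complexity of the Walsh–Hadamard transform is now known to be $\Theta(n\sqrt{\log n})$ [Ope26b, Alm26, Ye26].

In [Ail16b] the number $\Delta$ serves only as a unit for measuring degrees. But correctness of the algorithm says that $\Delta$ is a root of certain polynomials, and these polynomials have other roots. This suggests a question that seems not to have been raised.

**Question.** *For which numbers $\Delta$ do constant gates make a speedup possible?*

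### 1.1 Our Contribution

We answer the question for rotations with totally real algebraic entries (Theorem 4). The FFT can be beaten asymptotically if and only if $\Delta$ is algebraic and has no conjugate on the unit circle. For the Walsh–Hadamard transform the bounds are tight in both cases:

| $\Delta$ | Steps needed for exact computation |
|---|---|
| $1/2$, $2/3$, $1/\sqrt2$ | $\Theta(n\sqrt{\log n})$ |
| $2/\pi$, or the root $0.5806\ldots$ of $z^4-z^3-z^2-z+1$ | $\frac12 n\log n$ |

The $n\log n$ lower bound is a short reduction to [Ail13]: a conjugate of an arbitrarily ill conditioned algorithm may be unitary. The main point is the converse. For arbitrary gate sets, in the sense of Section 3, a unitary conjugate is the *only* obstruction to a speedup (Theorem 5).

We add two quantitative results. For finite algebraic gate sets, the obstruction survives a small inverse polynomial error (Theorem 6). For algebraic $\Delta$ and totally real rotations, the exponent of $\kappa$ in Ailon's bound can be made proportional to the logarithmic distance from the circle to the nearest conjugate (Theorem 7).

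### 1.2 The Restriction on Rotations, and Related Techniques

An arithmetic restriction on rotations is needed for the value of $\Delta$ to matter. If all real angles are allowed, they can be tuned to $\Delta$, and every $\Delta$ gives $\Theta(n\sqrt{\log n})$ (see the end of Section 6). Our class contains all rational rotation matrices and all the rotations of the usual FFT.

The fast circuits that we simulate are due to others, and so are several tools:

- Averaging algorithms is the linear combination of unitaries of [CW12].
- The identity in Lemma 12 is oblivious amplitude amplification [BCCKS14], applied here to non-unitary matrices. Borrowing occupied memory is standard in reversible computation.
- The polynomials in Lemma 10 are cyclic resultants with a dominant term, as in [Pur08].
- Specializing transcendental gate entries appears in [ADH97]. Passing to a compact Galois conjugate is classical for arithmetic groups [Bor63].
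- Appendix A follows the pattern of Gelfand's proof of Wiener's lemma. Appendix B combines Morgenstern's argument with Liouville's inequality.

## 2 Fourier Transform Types and Known Circuits

Throughout, $n=2^k\ge4$, logarithms are to base 2, $\iota=\sqrt{-1}$ and $\theta=1-10^{-13}$. The *butterfly* and the Walsh–Hadamard transform are
$$H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad F_n=H^{\otimes k}.$$
We write $D_n$ for the real $n\times n$ representation of the unitary discrete Fourier transform (DFT) of order $n/2$. We write $\mathbb K$ for the field of *totally real* algebraic numbers, those all of whose conjugates are real.

A *linear circuit* is a sequence of operations, each adding two earlier values or multiplying one by a constant. Its size is the number of operations. We use the following results.

**Theorem 1 (known).**

- (a) [Alm26], [Ye26, Theorem 14.1]. The matrix $\sqrt n\,F_n$ has a circuit of size $O(n\sqrt{\log n})$ with rational constants.
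- (b) [Ope26b, Theorem 1.1], as quoted in [Ye26, §14.3] and [Ail26, §1]. Every real circuit for $\sqrt n\,F_n$ has size $\Omega(n\sqrt{\log n})$.
- (c) [Ope26a, §2]. For $Q=\frac12\left(\begin{smallmatrix}1+\iota&1-\iota\\1-\iota&1+\iota\end{smallmatrix}\right)$, the matrix $Q^{\otimes k}$ has a circuit of size $O(2^kk^\theta)$ with constants $\pm1$, $\pm\frac12$, $\frac{1\pm\iota}2$. (These are the coefficients of the explicit network given there.)
- (d) [Ope26a, §1.1]. The unnormalized DFT of order $N$ has a circuit of size $O(N(\log N)^\theta)$ with constants in a cyclotomic field.

With $P=\operatorname{diag}(1,\iota)$ we have $PQP=e^{\iota\pi/4}H$. Separating real and imaginary parts in (c) therefore gives a real circuit for $F_n$ of size $O(n(\log n)^\theta)$ whose only constants are $-1$ and $1/\sqrt2$.

The real and imaginary parts of a cyclotomic number lie in $\mathbb K$. So, after normalization, (a) and (d) give real circuits for $F_n$ and $D_n$ with constants in $\mathbb K$.

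## 3 Computational Model and Notation

A *gate set* $\mathcal G$ is a set of invertible real $1\times1$ and $2\times2$ matrices that is closed under inversion and contains $(-1)$ and $H$. A $\mathcal G$-algorithm acts on $\mathbb R^\ell$. Each step applies a gate to one coordinate or to an ordered pair of coordinates. We identify the algorithm with the product $U$ of its steps.

The inverse $U^{-1}$ is an algorithm of the same length. Two coordinates can be swapped in three steps, by $H\operatorname{diag}(1,-1)H$.

The algorithm computes an $n\times n$ matrix $A$ *in place* if $\ell=n$ and $U=A$. The least number of steps is denoted $T_{\mathcal G}(A)$. The FFT gives $T_{\mathcal G}(F_n)\le\frac12n\log n$.

The algorithm computes $A$ *with extra memory* if $A$ is the submatrix $U_{J,I}$, for some lists $I$ and $J$ of input and output coordinates. This means that the other coordinates start at zero and may end with garbage.

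For $0<\Delta<1$ we consider two gate sets:

- $\mathcal G_\Delta$ consists of $(-1)$, all powers $\Delta^j$ with $j\in\mathbb Z$, and all orthogonal $2\times2$ matrices over $\mathbb K$. As in [Ail16b], we call these matrices rotations even when they are reflections.
- $\mathcal B_\Delta=\{H,-1,\Delta,\Delta^{-1}\}$.

## 4 Evaluating the Lift at Other Points

Let $M^{(t)}$ be the product of the first $t$ steps of a $\mathcal G_\Delta$-algorithm. Ailon's lift $M^{(t)}[z]$ is the Laurent polynomial matrix obtained by replacing each gate $\Delta^j$ by $z^j$. It satisfies
$$M^{(t)}[\Delta]=M^{(t)},\qquad M^{(t)}[1/z]^T\,M^{(t)}[z]=\mathrm{Id}.\tag{1}$$
If $u_t$ and $v_t$ are its largest and smallest exponents, the *algebraic condition number* is $\max_t\Delta^{v_t-u_t}$.

On the unit circle every lifted gate is unitary. We would like to move $\Delta$ there without changing what the algorithm computes.

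### 4.1 Circular Numbers and the Main Results

**Definition 2.** The number $\Delta$ is *circular* if it is transcendental or has a conjugate of modulus 1.

Let $R_{\mathcal G}$ be the ring generated by the entries of the gates in $\mathcal G$. The gate set is *arithmetically unitary* if some unital ring homomorphism $\phi:R_{\mathcal G}\to\mathbb C$, applied entrywise, sends every gate to a unitary matrix.

**Claim 3.** A gate set with $\mathcal B_\Delta\subseteq\mathcal G\subseteq\mathcal G_\Delta$ is arithmetically unitary if and only if $\Delta$ is circular.

*Proof.* If $\phi$ exists and $\Delta$ is algebraic, then $\phi(\Delta)$ is a conjugate of modulus 1.

Conversely, if $\Delta$ is transcendental then $\mathbb K[\Delta,\Delta^{-1}]$ is a Laurent polynomial ring. Let $\phi$ fix $\mathbb K$ and send $\Delta$ to 1. If $\Delta$ has a conjugate $\omega$ of modulus 1, extend $\Delta\mapsto\omega$ to an embedding $\phi$ of the algebraic numbers in $\mathbb C$. For a rotation $G$ over $\mathbb K$, the matrix $\phi(G)$ is real and satisfies $\phi(G)^T\phi(G)=\mathrm{Id}$. ∎

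We can now state the results.

**Theorem 4.** Let $\mathcal G=\mathcal G_\Delta$.

- (i) If $\Delta$ is circular, then $T_{\mathcal G}(F_n)=\frac12n\log n$ and $T_{\mathcal G}(D_n)=\Theta(n\log n)$.
- (ii) Otherwise $T_{\mathcal G}(F_n)=\Theta(n\sqrt{\log n})$ and $T_{\mathcal G}(D_n)=O(n(\log n)^\theta)$, with constants depending on $\Delta$.

The lower bounds also hold with extra memory.

**Theorem 5.** Let $\mathcal G$ be any gate set. If it is arithmetically unitary, then $T_{\mathcal G}(F_n)=\frac12n\log n$, and extra memory does not help. Otherwise $T_{\mathcal G}(F_n)=O_{\mathcal G}(n(\log n)^\theta)$.

In particular, the four gates of $\mathcal B_\Delta$ can beat the FFT for $F_n$ if and only if $\Delta$ is not circular.

**Theorem 6.** Let $\mathcal G$ be a finite, arithmetically unitary gate set with algebraic entries. For every $\varepsilon>0$ there is $C=C(\mathcal G,\varepsilon)$ with the following property. If a $\mathcal G$-algorithm computes, possibly with extra memory, a matrix $M$ with $\|M-F_n\|\le n^{-C}$ in spectral norm, then it makes at least $(\frac12-\varepsilon)\,n\log(n/4)$ steps.

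**Theorem 7.** Let $\Delta$ be algebraic, and put
$$\gamma=\min_\lambda\frac{\big|\log|\lambda|\big|}{|\log\Delta|}\in[0,1],$$
where $\lambda$ ranges over the conjugates of $\Delta$. An in-place $\mathcal G_\Delta$-algorithm for $F_n$ with algebraic condition number $\kappa$ makes $\Omega(n\log n/\kappa^{\gamma/2})$ steps. The implied constant is absolute.

The body of the paper proves Theorem 4. The general case of the upper bound in Theorem 5 is in Appendix A. Theorems 6 and 7 are proved in Appendices B and C.

### 4.2 The Entropy of a Conjugate

For a complex matrix $Y$ let $\Phi(Y)=\sum_{i,j}h(|Y_{ij}|^2)$, where $h(x)=-x\log x$.

**Lemma 8** [Ail13]. If $V$ is a product of $m$ unitary gates, each acting on at most two coordinates, then every submatrix $Y$ of $V$ has $\Phi(Y)\le2m$.

*Proof.* A gate on one coordinate does not change $\Phi$. A gate on two rows preserves the squared mass $\mu_j$ of column $j$ in those rows. Before and after the gate, these two entries together contribute between $h(\mu_j)$ and $h(\mu_j)+\mu_j$. Since $\sum_j\mu_j=2$ and $\Phi(\mathrm{Id})=0$, we get $\Phi(V)\le2m$. All terms of $\Phi(V)$ are nonnegative. ∎

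*Proof of the lower bounds in Theorems 4 and 5.* Let $\phi$ be as in Definition 2, and let $U$ compute $F_n$ in $m$ steps with extra memory. Then $\phi(U)$ is a product of $m$ unitary gates. Since $\phi(1/\sqrt2)=\pm1/\sqrt2$, it has the submatrix $\phi(F_n)=\pm F_n$, of entropy $n\log n$. Hence $m\ge\frac12n\log n$.

Now let $\mathcal G=\mathcal G_\Delta$. The entries of $D_n$ have the form $\sqrt{2/n}\,\cos(2\pi t)$ with $t$ rational. So the entries of $\phi(D_n)$ are real, with squares at most $2/n$, and these squares sum to $\phi(n)=n$. This gives $m\ge\frac12n\log(n/2)$ for $D_n$, which the FFT matches up to a constant factor.

Finally, an $m$-step algorithm for $F_n$ gives a circuit of size $O(m+n)$ for $\sqrt nF_n$. The lower bound in Theorem 4(ii) thus follows from Theorem 1(b). ∎

## 5 The Amplifiers

A butterfly can add two numbers or copy one, but it loses a factor $\sqrt2$ each time. To simulate a circuit we must recover this factor. To erase the garbage afterwards, we must recover it in $U$ and in $U^{-T}$ simultaneously. A constant gate does not do this, since it stretches in one of the two matrices and shrinks in the other.

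Say that a pair $(a,b)\in\mathbb R^2$ is *attained* in $m$ steps if some $m$-step algorithm, on any number of coordinates, has
$$U_{11}=a,\qquad (U^{-1})_{11}=b.$$
An *amplifier* is an algorithm attaining $(2,2)$. By (1), a $\mathcal G_\Delta$-algorithm attains $(p[\Delta],p[1/\Delta])$, where $p[z]$ is the top left entry of its lift. We add and multiply pairs coordinatewise.

**Lemma 9.** For any gate set:

- (a) The pairs $(1,1)$, $(-1,-1)$, $(0,0)$ and $(1/\sqrt2,1/\sqrt2)$ are attained. So is $(U_{ij},(U^{-1})_{ji})$, for every algorithm $U$ and all $i,j$.
- (b) If $e$ and $e'$ are attained in $m$ and $m'$ steps, then $ee'$ is attained in $m+m'$ steps, and $(e+e')/2$ in $m+m'+2$ steps.

*Proof.* For (a), use the empty algorithm, a sign change, a swap and a butterfly. For the last pair, precede $U$ by the swap of coordinates $1,j$ and follow it by the swap of $1,i$.

For (b), let $U$ and $V$ attain $e$ and $e'$. If they share coordinate 1 and no other, then $(UV)_{11}=U_{11}V_{11}$, and likewise for the inverse.

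For the average, run $U$ and $V$ on disjoint coordinates, and apply $H$ to their two leading coordinates before and after. The top left entry is $(U_{11}+V_{11})/2$. The inverse has the same form, because $H^{-1}=H$. ∎

For example, $(60z^2+60z^{-2}+1)/128$ is an average of 128 terms, each a monomial or zero. It equals 2 at both $z=1/2$ and $z=2$. So $\mathcal B_{1/2}$ has an amplifier.

The next lemma shows that, for non-circular $\Delta$, the gates of $\mathcal G_\Delta$ produce every constant in $\mathbb K$ at a fixed cost.

**Lemma 10.** Let $\Delta$ be algebraic of degree $d$ and not circular. For every $a\in\mathbb K$, the pair $(a,a)$ is attained by a $\mathcal G_\Delta$-algorithm of at most $16d$ steps.

*Proof.* Let $\lambda_1=\Delta,\lambda_2,\dots,\lambda_d$ be the conjugates. None has modulus 1, so each $\lambda_i^j+\lambda_i^{-j}$ is nonzero and tends to infinity in modulus as $j\to\infty$. For $j\ge1$ put
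$$p_j[z]=1-\prod_{i=1}^d\left(1-\frac{z^j+z^{-j}}{\lambda_i^j+\lambda_i^{-j}}\right)=\sum_{r=-d}^{d}c_{r,j}\,z^{rj}.$$
The coefficients $c_{r,j}$ are Galois invariant, hence rational. They tend to 0 as $j\to\infty$. The first factor of the product vanishes at $\Delta^{\pm1}$, so $p_j[\Delta]=p_j[1/\Delta]=1$.

Let $q$ be a power of two with $2d+1\le q\le4d$. Choose $j$ so large that all conjugates of all the numbers $x_r=q\,a\,c_{r,j}$ lie in $[-1,1]$. Then $\sqrt{1-x_r^2}\in\mathbb K$, so a single rotation attains $(x_r,x_r)$. Adding a constant gate, we attain $(x_r\Delta^{rj},x_r\Delta^{-rj})$ in two steps.

Pad these $2d+1$ pairs to $q$ pairs with copies of $(0,0)$, which one rotation attains. Their average is $(a\,p_j[\Delta],\,a\,p_j[1/\Delta])=(a,a)$. By Lemma 9 it is attained in at most $2q+2(q-1)\le16d$ steps. ∎

## 6 From Circuits to In-Place Algorithms

In this section $\mathcal G$ is any gate set. Let $A$ be an $n\times n$ matrix with a real circuit of size $s$. Assume that $(2,2)$, and $(a,a)$ for every constant $a$ of the circuit, are attained in at most $c$ steps.

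**Lemma 11.** There is an algorithm $U$, with $O(c(s+n))$ steps and coordinates, such that the leading $n\times n$ blocks of both $U$ and $U^{-T}$ equal $A/2$.

*Proof.* The matrix $U^{-T}$ is obtained by running the same sequence of steps with each gate $G$ replaced by $G^{-T}$. Call this the mirror run. Butterflies and swaps are the same in both runs. So are the following three operations, in which a fresh coordinate means one that is still zero.

- *Multiplying by $a$.* Apply an algorithm attaining $(a,a)$, with the operand in its first coordinate and all its other coordinates fresh. Never use those other coordinates again. By Lemma 9, the constants $\sqrt2$ and $1/2$ are also available, in $O(c)$ steps.
- *Copying.* Multiply by $\sqrt2$, then apply $H$ to the result and a fresh coordinate.
- *Adding.* Apply $H$ to the operands, multiply the first result by $\sqrt2$, and abandon the second.

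Simulate the circuit one operation at a time, copying the operands first. Halve the outputs, and move them to the first $n$ coordinates with at most $n$ swaps. ∎

**Lemma 12.** If $A$ is also orthogonal, then $A\oplus A^{-1}\oplus\mathrm{Id}_w$ is computed in place in $O(c(s+n))$ steps, for some $w=O(c(s+n))$.

*Proof.* Take $U$ from Lemma 11, acting on $n+w$ coordinates. Let $\Pi$ be the projection on the first $n$ of them, and let $\tilde A=A\oplus0$. Then
$$\Pi U\Pi=\tilde A/2,\qquad \Pi U^{-1}\Pi=\tilde A^T/2,\qquad \tilde A^T\tilde A=\tilde A\tilde A^T=\Pi.$$
The matrix $Z=\mathrm{Id}-2\Pi$ costs $n$ sign changes. Consider the algorithm
$$W=UZU^{-1}ZU=U-2U\Pi-2\Pi U+4U\Pi U^{-1}\Pi U.$$
We compute
$$W\Pi=-U\Pi-\tilde A+U\tilde A^T\tilde A=-\tilde A,\qquad \Pi W=-\Pi U-\tilde A+\tilde A\tilde A^TU=-\tilde A.$$
Hence $ZW=A\oplus N$ for some invertible $w\times w$ matrix $N$.

Run $ZW$ on a first block of $n$ coordinates together with the $w$ auxiliary ones. Then run $(ZW)^{-1}$ on a second block together with the same auxiliary coordinates. The matrices $N$ and $N^{-1}$ cancel. ∎

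The auxiliary coordinates are restored whatever they contain, so they can be borrowed from the input itself.

**Lemma 13.** Fix $c$ and $0<\alpha\le1$. Suppose that $F_n$ has circuits of size $O(n(\log n)^\alpha)$ satisfying the assumption of this section with this $c$. Then $T_{\mathcal G}(F_n)=O(n(\log n)^\alpha)$. If $\mathcal G=\mathcal G_\Delta$, the same implication holds for $D_n$.

*Proof.* Let $n_1=2^{\lfloor k/2\rfloor}$ and $n_2=2^{\lceil k/2\rceil}$, and write
$$F_n=(F_{n_1}\otimes\mathrm{Id})(\mathrm{Id}\otimes F_{n_2}).$$
Each factor applies $F_{n_i}=F_{n_i}^{-1}$ to an even number $n/n_i$ of disjoint blocks. Treat the blocks in pairs, using Lemma 12. A pair needs $O(\sqrt n\log n)$ auxiliary coordinates, which for large $n$ can be taken from the other blocks. The cost of the factor is
$$\frac n{n_i}\cdot O\big(n_i(\log n_i)^\alpha\big)=O\big(n(\log n)^\alpha\big).$$
For the finitely many remaining $n$, use the FFT.

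For $D_n$, one balanced Cooley–Tukey step gives two rounds of smaller DFTs, together with permutations and multiplications by roots of unity. These last operations cost $O(n)$ gates of $\mathcal G_\Delta$. The inverse DFT differs from the DFT by a permutation, so the blocks can again be treated in pairs. ∎

*Proof of the upper bounds in Theorem 4(ii).* The circuits obtained from Theorem 1(a) and (d) have constants in $\mathbb K$. By Lemma 10 we may apply Lemma 13 to them with $c=16d$. This completes the proof of Theorem 4. ∎

We can also justify the remark in Section 1.2. Any real $a$ equals $x(\Delta^j+\Delta^{-j})/2$ for some $j$ and some $|x|\le1$. If all real rotations are allowed, Lemma 9 then attains $(a,a)$ in five steps, and Lemma 13 applies for every $\Delta$.

## 7 Future Work

Ailon conjectured that algebraic condition number $\kappa$ permits a speedup of only $O(\log\kappa)$ [Ail16b]. Theorem 4 confirms this for $\mathcal G_\Delta$ with circular $\Delta$, where there is no asymptotic speedup at all. We do not settle the conjecture for other $\Delta$, or for unrestricted rotations.

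Three further problems arise:

- What is the order of $T_{\mathcal B_\Delta}(F_n)$ for non-circular $\Delta$? We place it between $n\sqrt{\log n}$ and $n(\log n)^\theta$. By Lemma 13, any better exponent achieved with the constants $-1$ and $1/\sqrt2$ transfers.
- How much precision does Theorem 6 really need, and does it hold for $\mathcal B_\Delta$ with a typical transcendental $\Delta$?
- Does Theorem 4(ii) hold when only rational multiples of $\pi$ are allowed as angles?

## A The General Case: Arbitrary Gate Sets

**Lemma 14.** A gate set has an amplifier if and only if it is not arithmetically unitary.

*Proof.* An arithmetically unitary set has no amplifier, because $\phi(2)=2$ cannot be an entry of a unitary matrix. Now assume that $\mathcal G$ has no amplifier. We construct $\phi$.

*A seminorm.* Put $R=R_{\mathcal G}$, and note that $1/2\in R$. Let $\mathcal E\subseteq R\times R$ be the set of attained pairs, and let $S$ be its span over $\mathbb Z[1/2]$. By Lemma 9, $S$ is a commutative ring with unit $\mathbf 1=(1,1)$, and its first projection is all of $R$. Define
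$$\|s\|=\inf\Big\{\sum_i|t_i|\ :\ s=\sum_it_ie_i,\ \ t_i\in\mathbb Z[1/2],\ \ e_i\in\mathcal E\Big\},$$
where the sums are finite. This function is subadditive and submultiplicative. It is at most 1 on $\mathcal E$, and $\|ts\|\le|t|\,\|s\|$ for $t\in\mathbb Z[1/2]$.

If $\|s\|<1$, then clearing denominators writes $s$ as an average of $2^q$ terms, each zero or in $\pm\mathcal E$. So $s\in\mathcal E$, by Lemma 9.

It follows that $\|\mathbf 1\|=1$. Otherwise $\|\mathbf 1\|\le\|\mathbf 1\|^2$ would force $\|\mathbf 1\|=0$. Then $\|(2,2)\|=0$, and $(2,2)$ would be attained.

*A homomorphism.* Divide $S$ by the ideal of elements of seminorm zero, and complete. Multiplication by dyadic scalars extends by continuity to real scalars, with $\|ts\|\le|t|\,\|s\|$. Applying this to $1/t$ gives equality. We obtain a nonzero commutative unital real Banach algebra.

By the Gelfand–Mazur theorem, its quotient by a maximal ideal is $\mathbb R$ or $\mathbb C$, and the quotient map is continuous. This gives a unital ring homomorphism $\chi:S\to\mathbb C$ that is bounded on $\mathcal E$.

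The ideals $S\cap(0\times R)$ and $S\cap(R\times0)$ have product zero, so $\chi$ vanishes on one of them. Inverting algorithms shows that $\mathcal E$ is symmetric in its two coordinates, so we may assume that it is the first ideal. Then $\chi(a,b)=\phi(a)$ for a unital homomorphism $\phi:R\to\mathbb C$.

*Unitarity.* By Lemma 9(a), the entries of $\phi(U)$ are bounded uniformly over all algorithms $U$. The matrices $\phi(U)$, for algorithms on two coordinates, thus form a bounded subgroup of $GL_2(\mathbb C)$. Its closure is a compact group, so it preserves a positive definite Hermitian form.

The group contains $\operatorname{diag}(1,-1)$ and the swap, which forces the form to be a multiple of the standard one. Hence $\phi$ sends every gate to a unitary matrix. ∎

*Proof of the upper bound in Theorem 5.* If $\mathcal G$ is not arithmetically unitary, fix an amplifier. The circuits for $F_n$ obtained from Theorem 1(c) use only the constants $-1$ and $1/\sqrt2$, which Lemma 9(a) supplies. Apply Lemma 13 with $\alpha=\theta$. ∎

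## B Proof of Theorem 6

The map $\phi$ is not continuous, so a small error may have a large image. We show instead that the error has small *rank*, which $\phi$ preserves.

Let $K$ be the number field generated by the gate entries, and let $d$ be its degree. Every nonzero $a\in R_{\mathcal G}$ divides a nonzero integer in $\mathbb Z[a]$. So $\phi$ is injective and extends to an embedding of $K$.

Fix an integer $B\ge2$ such that, for every gate $g$:

- the entries of $Bg$ and the number $B\det g$ are algebraic integers;
- $\|\tau(g)\|^2\le B$ for every embedding $\tau:K\to\mathbb C$.

**Claim 15.** Every nonzero minor $\delta$ of an $m'$-step algorithm satisfies $|\delta|\ge B^{-2dm'}$.

*Proof.* Let $G_1,\dots,G_{m'}$ be the steps, as matrices on the whole space. An $r\times r$ minor is an entry of the product $(\wedge^rG_{m'})\cdots(\wedge^rG_1)$ of exterior powers.

Up to sign, each entry of $\wedge^rG_t$ is $0$, $1$, an entry of the gate, or its determinant. So $B^{m'}\delta$ is an algebraic integer.

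At most two singular values of $\tau(G_t)$ differ from 1, so $\|\wedge^r\tau(G_t)\|\le B$. All conjugates of $B^{m'}\delta$ therefore have modulus at most $B^{2m'}$. Its norm is a nonzero integer, whence $B^{m'}|\delta|\cdot B^{2m'(d-1)}\ge1$. ∎

Put $C=54d\log B/\varepsilon$. Let $U$ have $m$ steps, with $M=U_{J,I}$ and $\|M-F_n\|\le n^{-C}$. We may assume $m\le\frac12n\log n$.

Run $U$ alongside an FFT for $-F_n$ on $n$ new coordinates. Beforehand, apply butterflies pairing $I$ with the new coordinates. Afterwards, apply butterflies pairing $J$ with them. This algorithm has the submatrix $E=(M-F_n)/2$, and its length is
$$m'\le m+\tfrac12n\log n+3n\le3n\log n.$$

Let $r=\operatorname{rank}E$. If $r>0$, then $E$ has a nonzero $r\times r$ minor, of modulus at most $\|E\|^r\le n^{-Cr}$. Claim 15 gives $Cr\log n\le6dn\log n\log B$. So in all cases $r\le\varepsilon n/9$.

Now put $Y=\phi(M)$. It is a submatrix of a unitary matrix, so $\|Y\|\le1$. The matrix $Y-\phi(F_n)$ has rank $r$ and norm at most 2, so its squared Frobenius norm is at most $4r$. On its kernel $Y$ is an isometry, so $\sum_{i,j}|Y_{ij}|^2\ge n-r$.

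An entry with $|Y_{ij}|>2/\sqrt n$ satisfies $|Y_{ij}|\le2|Y_{ij}-\phi(F_n)_{ij}|$. These entries therefore have total squared mass at most $16r$. The other entries have total squared mass at least $n-17r$, and each has $|Y_{ij}|^2\le4/n$. By Lemma 8,
$$2m\ge\Phi(Y)\ge(n-17r)\log(n/4)\ge(1-2\varepsilon)\,n\log(n/4).\qquad∎$$

## C Proof of Theorem 7

We apply the maximum modulus principle, as in [Ail16b], but at the best conjugate of $\Delta$. The case $\gamma=0$ is covered by Theorem 4, so assume $\gamma>0$.

Choose an embedding of the algebraic numbers that sends $\Delta$ to a conjugate $\lambda$ attaining the minimum. Apply it to the coefficients of the final lifted matrix, and call the result $P[z]$. This is again a product of $m$ real rotations and monomial gates, where $m$ is the number of steps. Its extreme exponents $u\ge v$ are unchanged, so $\Delta^{v-u}\le\kappa$.

We have $P[\lambda]=\pm F_n$, and (1) gives $P[1/\lambda]=\pm F_n$ as well. Replacing $\lambda$ by $1/\lambda$ if needed, assume $|\lambda|=\Delta^\gamma<1$. Replacing $P[z]$ by $P[1/z]$ if needed, assume $-v\le(u-v)/2$.

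The function $z^{-v}\operatorname{tr}(F_nP[z])$ is an ordinary polynomial. At $\lambda$ its modulus is $|\lambda|^{-v}n\ge\kappa^{-\gamma/2}n$. So there is a point $\omega$ on the unit circle for which $V=P[\omega]$ satisfies
$$|\operatorname{tr}(F_nV)|\ge\kappa^{-\gamma/2}\,n.\tag{2}$$

The matrix $V$ is a product of $m$ unitary gates. We bound the trace with a truncated version of Ailon's preconditioned entropy. Let $w(x)=\min\{1,\,4\log(1/x)/\log n\}$ on $(0,1]$, with $w(0)=1$. For a partial product $X$ of the gates, put $Y=XV^{-1}F_n$ and
$$\Psi(X)=\sum_{i,j}\overline{Y_{ij}}\,X_{ij}\,w(|X_{ij}|).$$
Then $\Psi(\mathrm{Id})=0$, and gates on one coordinate do not change $\Psi$.

Consider a gate on two rows. Let $\rho_j$ and $\sigma_j$ be the norms of column $j$ of $X$ and of $Y$ within these rows. If the two weights $w(|X_{ij}|)$ are replaced by $w(\rho_j)$, the contribution of the two entries becomes invariant under the gate.

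Since $x\log(\rho/x)\le\rho$ for $0<x\le\rho$, this replacement changes the contribution by at most $8\rho_j\sigma_j/\log n$, both before and after the gate. By Cauchy–Schwarz, $\sum_j\rho_j\sigma_j\le2$. Hence $|\Psi(V)|\le32m/\log n$.

Finally, $\Psi(V)$ differs from $\operatorname{tr}(F_nV)$ only through entries with $|V_{ij}|>n^{-1/4}$. They contribute at most $n^{-1/4}\sum_{i,j}|V_{ij}|^2=n^{3/4}$. Every coordinate must be touched by some gate, so $m\ge n/2$, and
$$|\operatorname{tr}(F_nV)|\le\frac{32m}{\log n}+n^{3/4}=O\!\left(\frac m{\log n}\right).$$
Comparing with (2) proves the theorem. ∎
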